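\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\varepsilon}
\newcommand{\Xs}{X^\star}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\knorm}[1]{\lVert#1\rVert_{(k)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Sub-gradient Method for Robust Matrix Recovery with Near-Optimal Sample Size: Random Initialization, Ill-Conditioning, and Unknown Rank}
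\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of a $d\times d$ positive semidefinite matrix of unknown rank $r$ and condition number $\kappa$ from $m$ corrupted Gaussian measurements, by the sub-gradient method (SubGM) on an over-parameterized $\ell_1$-loss. Ma and Fattahi showed that $\tO(\kappa^4dr^2)$ measurements suffice when SubGM starts from a small spectral initialization. We show that $\tO(dr)$ measurements suffice from a small \emph{random} initialization, if the iterations carry an arbitrarily small random dither and the search rank exceeds $r$ by a polylogarithmic factor. Any fixed fraction $p<1$ of the measurements may be outliers, and the convergence is nearly linear. Under Gaussian noise of variance $\nu^2$, the error is $\tO(\nu\sqrt{dr/m})$. Both the sample size and the error are optimal up to logarithmic factors. With no dither, we prove that $\tO(dr^{4/3})$ measurements suffice in the fully over-parameterized model. Our analysis lets spurious directions grow, bounds their number by a volume argument, and measures progress by a matrix relative entropy.
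\end{abstract}

\section{Introduction}
In \emph{robust matrix recovery}, we observe $y_i=\inner{A_i}{\Xs}+s_i$ for $i=1,\dots,m$. Here $\Xs\in\R^{d\times d}$ is positive semidefinite of rank $r$, and the noise values $s_i$ can be arbitrarily large. Since $r$ is unknown, one picks a search rank $r'\ge r$ and applies SubGM to
\begin{equation}\label{eq:loss}
f_{\ell_1}(U)=\frac1m\sum_{i=1}^m\big|\inner{A_i}{UU^\top}-y_i\big|,\qquad U\in\R^{d\times r'}.
\end{equation}
For large $r'$, the global minimizers of \eqref{eq:loss} may fit the noise. Ma and Fattahi~\cite{MF} proved that SubGM nevertheless finds $\Xs$ from a small spectral initialization, with $\tO(\kappa^4dr^2)$ Gaussian measurements. This exceeds the number of degrees of freedom by a factor of $\kappa^4r$. Under Gaussian noise, their error bound exceeds the minimax rate by a factor of $\kappa^2\sqrt r$. They also asked whether the spectral initialization can be replaced by a random one. This paper addresses all three points.

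\subsection{Power of Extra Columns}
Our results rest on three properties of SubGM.

\medskip\noindent{\bf Property 1: Only a few directions can grow.} With $\tO(dr)$ measurements, a uniform bound on the sub-gradients cannot prevent a spurious direction from growing faster than the signal. It does bound the growth of volumes. Hence at most $\tO(r)$ directions ever leave the initialization scale.

\medskip\noindent{\bf Property 2: Relative entropy decreases.} The relative entropy between $\Xs$ and the iterate, suitably regularized, decreases in proportion to the error. This needs no eigenvalue gap, which removes the powers of $\kappa$ from the sample size.

\medskip\noindent{\bf Property 3: Long steps remove spurious directions.} One long step at the end of each run of geometrically decaying steps makes the spurious directions decay linearly.

\subsection{Summary of Results}
We normalize the nonzero eigenvalues of $\Xs$ to lie in $[1/\kappa,1]$. We study two methods, both started at a Gaussian matrix of small scale $\alpha$. \emph{Plain SubGM} is the ordinary sub-gradient method with a restarted geometric step-size. \emph{Dithered SubGM} also perturbs each iterate at scale $\alpha$ and shifts the residuals by at most $\alpha^{1/4}$. The notation $\tO,\tilde\Omega$ hides logarithms of $d,r',m,\kappa$ and $1/\err$.

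\begin{theorem}[Outlier Noise Model; Informal]
Suppose that the measurement matrices are Gaussian and that a fraction $p<1$ of the measurements carry arbitrary noise independent of these matrices. With high probability, an iterate with $\norm{U_tU_t^\top-\Xs}_F\le\err$ is produced by
\begin{itemize}
\item[-] dithered SubGM within $\tO(\kappa^2r^{1/2})$ iterations, if $m=\tilde\Omega(dr/(1-p)^2)$ and $r'\gtrsim r\log^8(2\kappa r)$;
\item[-] plain SubGM within $\tO(\kappa^2r^{5/6})$ iterations, if $m=\tilde\Omega(dr^{4/3}/(1-p)^2)$ and $r'\ge d$.
\end{itemize}
\end{theorem}

\begin{theorem}[Gaussian Noise Model; Informal]
Suppose instead that $s_i\sim\mathcal N(0,\nu^2)$, with $m$ and $r'$ as above for $p=0$. Within the same numbers of iterations, dithered SubGM reaches the error $\tO(\nu\sqrt{dr/m})$ and plain SubGM reaches $\tO(\nu\sqrt{dr^{4/3}/m})$.
\end{theorem}

The first error bound matches the lower bound for rank-$r$ matrices in~\cite{CP}, up to logarithmic factors. The precise statements are Theorem~\ref{thm:main} and Corollaries~\ref{cor:out} and~\ref{cor:gauss}.

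These gains have costs. Our iteration counts contain a power of $r$ that is absent from~\cite{MF}, and we reach the optimal sample size only with dither. We also need more columns than~\cite{MF}, which allows every $r'\ge r$. For dithered SubGM, our condition on $r'$ holds whenever the model has at least as many parameters as measurements. Finally, we bound the time at which a good iterate first appears. Remark~\ref{rem:val} shows how to select one.

\section{Related Work}
\paragraph{Iteration and Sample Complexity:}
Table~\ref{tab} lists the closest guarantees. For the $\ell_2$-loss, the analyses of gradient descent (GD) with small initialization in~\cite{LMZ,SS,XSCM} need $\mathrm{poly}(\kappa)\,dr^2$ measurements. St\"oger and Zhu~\cite{SZ} obtained $\kappa^2dr$ for GD with known rank and spectral initialization, and Li and Huang~\cite{LH} obtained the same for scaled GD. The latter paper lists the dependence on $\kappa$, random initialization, and over-parameterization as open directions. For the $\ell_1$-loss, preconditioning gives fast \emph{local} convergence under over-parameterization~\cite{DJL}.

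Sample sizes of order $dr$ are known for methods that act on the full matrix, such as convex programs~\cite{CP}, projected gradient initialization~\cite{Tu}, and mirror descent~\cite{WR}. We are not aware of an earlier guarantee for an unregularized, over-parameterized factorized method whose sample size is independent of $r'$ and either subquadratic in $r$ or polylogarithmic in $\kappa$, even without noise.

\begin{table}[h]\centering\small
\begin{tabular}{|l|c|c|c|c|c|}\hline
Algorithm&Loss&Initialization&Search rank&Samples&Iterations\\\hline
GD \cite{SZ}&$\ell_2$&spectral&$r'=r$&$\kappa^2dr$&$\kappa^2$\\
Scaled GD \cite{LH}&$\ell_2$&spectral&$r'=r$&$\kappa^2dr$&$1$\\
SubGM \cite{Ding}&$\ell_1$&spectral&$r'\ge r$&$\kappa^{12}dr'^3$&$\kappa/\err$\\
SubGM \cite{MF}&$\ell_1$&spectral&$r'\ge r$&$\kappa^4dr^2$&$\kappa^2$\\\hline
{\bf Plain SubGM}&$\ell_1$&random&$r'\ge d$&$dr^{4/3}$&$\kappa^2r^{5/6}$\\
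{\bf Dithered SubGM}&$\ell_1$&random&$r'\gtrsim r\log^8(2\kappa r)$&$dr$&$\kappa^2r^{1/2}$\\\hline
\end{tabular}
\caption{\footnotesize Sample and iteration complexity, omitting logarithms and the dependence on $p$.}\label{tab}
\end{table}

\paragraph{Techniques:}
Sign-RIP and the normalized geometric step-size come from~\cite{MF}. Interlacing short steps with one long step is due, for smooth functions with quartic growth, to Davis, Drusvyatskiy and Jiang~\cite{DDJ}. Infinitesimal perturbations were used for over-parameterized GD by Ma, Liang and Fattahi~\cite{MLF}. Relative entropy is the usual potential for matrix mirror descent~\cite{TRW,WR}. Our volume argument is in the spirit of dimension estimates for attractors~\cite{Temam}. Like~\cite{SZ}, we use an auxiliary sequence, but ours decouples the iterates from the randomness of the algorithm rather than from the measurements.

\section*{Notations}
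Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order, and are zero when $j$ exceeds the dimension. We write $\norm\cdot$ for the operator norm and $\knorm M=(\sum_{j\le k}\sigma_j(M)^2)^{1/2}$. The latter is a norm, and $\knorm{AMB}\le\norm A\knorm M\norm B$. We set $x_+=\max\{x,0\}$, $\log_+x=(\log x)_+$, and $\res_i(X)=\inner{A_i}X-y_i$. The set $\Sign(x)$ is $\{\sign x\}$ for $x\neq0$ and $[-1,1]$ for $x=0$. Along a trajectory,
\[X_t=U_tU_t^\top,\qquad\Delta_t=X_t-\Xs,\qquad e_t=\norm{\Delta_t}_F .\]
We drop the index $t$ when a single iteration is considered. The letter $C$ denotes universal constants. The universal constant $C_0$ is chosen last and is sufficiently large.

\section{Our Framework}
\subsection{Limits of Existing Techniques}
For $g\in[-1,1]^m$, let $Q(g)=\frac1{2m}\sum_ig_i(A_i+A_i^\top)$. The sub-gradients of \eqref{eq:loss} are the matrices $2Q(g)U$ with $g_i\in\Sign(\res_i(UU^\top))$. Under Sign-RIP, $Q(g)$ is proportional to $\Delta/e+E$, where $E$ has size $\delta\approx\sqrt{dr/m}$. Near the origin, the weakest signal direction may grow at a rate as low as $1/(\kappa\sqrt r)$, while a spurious direction may grow at rate $\delta$. A proof that compares these two rates needs $m\gtrsim\kappa^2dr^2$. We use instead that the bound on $E$ holds in the norm $\knorm\cdot$, so that $k$ directions can grow together only at the average rate $\delta/\sqrt k$.

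\subsection{Algorithm and Choice of Step-size}\label{sec:alg}
Set $\chi=r^{1/3}$ for plain SubGM and $\chi=1$ for dithered SubGM. Fix an accuracy $\err>0$, and let $\bar\err=\min\{\err,1/2\}$ and $L=\log(1/\alpha)$. Choose an even integer $\Lambda$ and numbers $H,\alpha>0$ such that
\begin{equation}\label{eq:par}
\Lambda\ge C_0\log(2\kappa r),\qquad H\le\frac1{\Lambda^{10}\kappa L\chi},\qquad\alpha\le n_0^{-C_0},\quad\text{where } n_0=\frac{dr'm}{\bar\err H}.
\end{equation}
Only upper bounds on $r$ and $\kappa$ are needed for this. With the smallest $\Lambda$ and the largest $H$, any $\alpha$ below a fixed power of $\bar\err/(dr'm\kappa)$ is allowed.

The iterations are grouped into cycles of length $K$, each consisting of $K-1$ \emph{short} steps and one \emph{long} step. Let
\[\rho=1-\frac1{\Lambda^4\kappa},\qquad K=1+\Big\lceil\frac{\log\bar\err}{\log\rho}\Big\rceil,\qquad\bar h_t=H(1-\rho)\rho^{\,t\bmod K}.\]
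Given a threshold $\beta>0$ and the current matrix $Q_t=Q(g_t)$, the step-size is
\begin{equation}\label{eq:step}
\eta_t=\frac{h_t}{\hat\varphi(Q_t)},\qquad
h_t=\begin{cases}H/(4\Lambda^2)&\text{if }t\bmod K=K-1,\\ \bar h_t&\text{otherwise,}\end{cases}\qquad
\hat\varphi(Q)^2=\sum_j(\sigma_j(Q)-\beta)_+^2,
\end{equation}
with $\eta_t=0$ if $\hat\varphi(Q_t)=0$. The short steps of a cycle have total length $\sum h_t\in[H/2,H]$.

\medskip\noindent{\bf Plain SubGM.} Start at $U_0=\alpha B$ and iterate
\[g_{t,i}\in\Sign(\res_i(X_t)),\qquad U_{t+1}=U_t-\eta_tQ_tU_t.\]
\noindent{\bf Dithered SubGM.} Let $\gamma=\alpha^{1/4}$. Draw independent standard Gaussian matrices $Z_t\in\R^{d\times r'}$ and scalars $\xi_t$ uniform on $[-\gamma,\gamma]$. Start at $U_0=\alpha Z_0$ and iterate
\[g_{t,i}=\sign(\res_i(X_t)+\xi_t),\qquad U_{t+1}=U_t-\eta_tQ_tU_t+\alpha Z_{t+1}.\]

The analysis uses the quantities
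\begin{equation}\label{eq:derived}
k=r\Lambda^8,\quad\delta=\frac1{\Lambda^4L\sqrt\chi},\quad\Theta=\Lambda^4\chi\le\sqrt k,\quad e_*=\frac1{\Lambda^5\kappa},\quad T=K\Big\lceil\frac{\Lambda^3L\sqrt k}H\Big\rceil .
\end{equation}
Note that $h_t\le H\le\delta$, that $\sum_{t<T}h_t\le2\Lambda^3L\sqrt k$, and that $\Lambda\ge C\log(2\kappa k)$.

We write $\pp$ for any positive quantity bounded by $n_0^C$, and $\omega$ for any quantity with $|\omega|\le\pp\alpha^{1/16}$. Each of $T,k,1/\delta,1/\err,1/h_t$ is at most $\pp$. By \eqref{eq:par}, a term $\omega$, even when summed over $T$ iterations, is smaller than each quantity $1/\pp$ with which we compare it.

\subsection{Sign-RIP}
We use the following form of the property introduced in~\cite{MF}. Let
\[\cS=\big\{X\succeq0:\ \tr X\le5d,\ \ \lambda_{k/2+1}(X)\le\alpha^{1/2},\ \ \norm{X-\Xs}_F\ge\err\big\}.\]
Call $g\in[-1,1]^m$ \emph{admissible} for $X$ if $g_i=\sign(\res_i(X))$ whenever $|\res_i(X)|>\gamma$. Both methods use admissible vectors.

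\begin{definition}[Sign-RIP]\label{def:rip}
The measurements satisfy Sign-RIP if $\max_i\norm{A_i}_F\le n_0$ and, for every $X\in\cS$, there is $\varphi_X>0$ such that every admissible $g$ satisfies
\[\Big\lVert Q(g)-\varphi_X\frac{X-\Xs}{\norm{X-\Xs}_F}\Big\rVert_{(k)}\le\beta\sqrt k\le\frac{\delta\varphi_X}{10}.\]
\end{definition}

Up to logarithms, the required accuracy $\delta$ is constant for dithered SubGM and $r^{-1/6}$ for plain SubGM. In~\cite{MF} it is $\kappa^{-2}r^{-1/2}$. The next theorem covers all noise that is independent of the measurement matrices.

\begin{theorem}[Sign-RIP for Gaussian Measurements]\label{thm:rip}
Let the $A_i$ have i.i.d.\ standard Gaussian entries. Let the $s_i$ be independent of each other and of the $A_i$; they may be deterministic. Define
\[\varphi(x)=\sqrt{\frac2\pi}\,\frac1m\sum_{i=1}^m\E\exp\Big(-\frac{s_i^2}{2x^2}\Big),\qquad\beta=C_1\sqrt{\frac{dL}m},\qquad m_0=100\,C_1^2\,dr\chi L^3\Lambda^{16},\]
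for a suitable universal constant $C_1$. If $m\varphi(\err)^2\ge m_0$, then Sign-RIP holds with probability at least $1-2\alpha^d$.
\end{theorem}

The normalization in \eqref{eq:step} cancels the unknown factor $\varphi_X$ without using the rank.

\begin{lemma}\label{lem:step}
Under Sign-RIP, if $X\in\cS$ and $g$ is admissible for $X$, then $Q=Q(g)$ satisfies $\knorm{Q/\hat\varphi(Q)-\Delta/e}\le\delta$, where $\Delta=X-\Xs$ and $e=\norm\Delta_F$.
\end{lemma}
Both statements are proved in Appendix~\ref{app:rip}.

\subsection{Effect of Over-parameterization}
Write $N_t=I-\eta_tQ_t=I-h_t\Gamma_t$. We compare $X_t$ with the full-rank sequence
\[Y_0=\alpha^2I,\qquad Y_{t+1}=N_tY_tN_t+\iota\alpha^2I,\]
where $\iota=0$ for plain SubGM and $\iota=1$ for dithered SubGM. We call the trajectory \emph{regular} if the following hold up to time $T$:
\begin{itemize}
\item[(R1)] $X_t\in\cS$, $\ \Gamma_t=\Delta_t/e_t+E_t$ with $\knorm{E_t}\le\delta$, and $\norm{X_{t+1}-N_tX_tN_t}\le\pp\alpha$;
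\item[(R2)] $X_t\preceq\pp Y_t$ and $Y_t\preceq\pp(X_t+\alpha I)$;
\item[(R3)] $\knorm{\log_+(\alpha^2Y_t^{-1})}\le\Theta$.
\end{itemize}
Condition (R1) says that the iterates have approximate rank $\tO(r)$. By (R2), a direction amplified by the dynamics is also present in $X_t$. Condition (R3) limits how far directions are pushed below the initialization scale. We work in one of two settings:
\begin{itemize}
\item[(P)] plain SubGM with $r'\ge d$ and $1/n_0\le\sigma_d(B)\le\norm B\le n_0$;
\item[(D)] dithered SubGM with $r'\ge2k$.
\end{itemize}
Setting (P) includes $B=I$. It includes a standard Gaussian $B$ except with probability $C\sqrt d/n_0$, because a square Gaussian matrix has $\mathbb P(\sigma_d\le x)\le Cx\sqrt d$~\cite{Ed}.

\begin{proposition}[Effective rank]\label{prop:reg}
Assume \eqref{eq:par} and Sign-RIP. Either $e_t\le\err$ for some $t\le T$, or the trajectory is regular. This holds surely in setting (P), and with probability at least $1-2\alpha^{1/8}-\exp(-r'/32)$ in setting (D).
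\end{proposition}

\section{Empirical Loss with Noisy Measurements}
We now give the one-step dynamics of a regular trajectory. The proofs are in Appendix~\ref{app:dyn}. For $A,B\succ0$, the relative entropy $D(A\|B)=\tr(A\log A-A\log B-A+B)$ is nonnegative by Klein's inequality. For $u>0$, let $P_u(Y)=u(Y+uI)^{-1}$, a soft projection onto the eigenvalues of $Y$ below $u$. With $\tau=\alpha^{1/4}$, $\tau'=\alpha^{1/8}$ and $u_0=\alpha^3\exp(-\Theta)$, define
\[\Phi_t=D(\Xs+\tau I\,\|\,X_t+\tau I)+\int_{u_0}^{\tau'}\inner{\Xs}{P_u(Y_t)}\frac{du}u .\]
The integral records progress in directions that are still too small to affect the first term.

\begin{proposition}[Entropy dynamic]\label{prop:ent}
On a regular trajectory, $0\le\Phi_t\le11L\sqrt k\,e_t$. If $e_t\ge e_*$, then $\Phi_{t+1}\le\Phi_t-h_te_t/10$.
\end{proposition}

Near $\Xs$, we split the error into a tangent part and a residual. Let $V$ and $V_\perp$ be orthonormal bases of the range and kernel of $\Xs$. Let $\cP$ be the orthogonal projection onto the space of symmetric $M$ with $V_\perp^\top MV_\perp=0$, and let $z_t=\cP\Delta_t$. On this space, the self-adjoint operator $\cL M=\Xs M+M\Xs$ has its spectrum in $[1/\kappa,2]$. For $0\le b<b_0=\lfloor\log_2\kappa\rfloor+2$, let $\mu_b=2^{-b}$, and let $z_{t,b}$ be the component of $z_t$ for the eigenvalues of $\cL$ in $(\mu_b,2\mu_b]$. Put $\zeta_t=\max_b\norm{z_{t,b}}_F$. The residual is measured by
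\[a_t^2=\sum_{j\ge1}\lambda_{r+j}(X_t)^2,\quad q_{t,n}^2=\sum_{j=1}^n\lambda_{r+j}(X_t)^2,\quad S_{t,n}=\sum_{j=1}^n\lambda_{r+j}(X_t),\quad w_t=\max_{n\le k}\frac{S_{t,n}}{\sqrt n}.\]

\begin{lemma}\label{lem:dec}
On a regular trajectory, the following statements hold:
\begin{itemize}
\item[(a)] $|\lambda_j(X_{t+1})-\lambda_j(X_t)|\le5h_t\lambda_j(X_t)+\omega$ for every $j$;
\item[(b)] $w_t\le a_t\le e_t$ and $a_t\le w_t\sqrt{1+\log k}+\omega$;
\item[(c)] if $e_t\le1/(4\kappa)$, then $e_t\le2(\sqrt{b_0}\,\zeta_t+a_t)$ and $e_{t+1}\le e_t+Ch_t$.
\end{itemize}
\end{lemma}

\begin{proposition}[Tangent dynamic]\label{prop:tan}
For $v\ge0$, let
\[\Psi^v_t=\sum_b\mu_b^{-1}\big(\norm{z_{t,b}}_F-v-a_t-16\bar h_t\big)_+ .\]
On a regular trajectory with $e_t\le\Lambda e_*$, a short step satisfies $\Psi^v_{t+1}\le(\Psi^v_t-h_t/\Lambda)_+$, and a long step satisfies $\Psi^v_{t+1}\le\Psi^v_t+H/(4\Lambda)$.
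\end{proposition}

\begin{proposition}[Residual dynamic]\label{prop:res}
On a regular trajectory with $e_t\le\Lambda e_*$, for every $n\le k$,
\[S_{t+1,n}\le S_{t,n}-2h_tq_{t,n}^2/e_t+C\Lambda^{-4}h_tq_{t,n}+\omega .\]
\end{proposition}

Thus the short steps bring the tangent error down to the level of the residual, and the long step then shrinks the residual. This leads to our main result, proved in Appendix~\ref{app:main}.

\begin{theorem}[Global Convergence of SubGM]\label{thm:main}
Assume \eqref{eq:par} and Sign-RIP, and use the step-size \eqref{eq:step}. Then
\[\min_{t\le T}\norm{U_tU_t^\top-\Xs}_F\le\err .\]
This holds surely in setting (P), and with probability at least $1-2\alpha^{1/8}-\exp(-r'/32)$ in setting (D). For the largest allowed $H$, we have $T\le C\kappa^2\sqrt r\,\chi L^3\Lambda^{21}$.
\end{theorem}

In the next two corollaries, the measurements and $\beta$ are as in Theorem~\ref{thm:rip}, the parameters satisfy \eqref{eq:par} with the smallest $\Lambda$, and the setting is (P) or (D). The failure probability of Theorem~\ref{thm:main} increases by $2\alpha^d$.

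\begin{corollary}[Outlier Noise Model]\label{cor:out}
Suppose that $\frac1m\sum_i\mathbb P(s_i\ne0)\le p<1$. Then $\min_{t\le T}e_t\le\err$, provided that
\[m\ge\frac{\pi m_0}{2(1-p)^2}\asymp\frac{dr\chi\log^3(1/\alpha)\log^{16}(2\kappa r)}{(1-p)^2}.\]
\end{corollary}

\begin{corollary}[Gaussian Noise Model]\label{cor:gauss}
Suppose that $s_i\sim\mathcal N(0,\nu^2)$ and $m\ge\pi m_0$. Then $\min_{t\le T}e_t\le\err$ for the accuracy
\[\err=\nu\sqrt{\frac{\pi m_0}m}\asymp\nu\sqrt{\frac{dr\chi\log^3(1/\alpha)\log^{16}(2\kappa r)}m}.\]
\end{corollary}

Indeed, $\varphi(\err)^2\ge\frac2\pi(1-p)^2$ in the first case, and $\varphi(\err)^2=\frac2\pi\cdot\frac{\err^2}{\err^2+\nu^2}\ge\frac{m_0}m$ in the second.

\begin{remark}[Selecting an iterate]\label{rem:val}
Take an independent copy of the data, and choose the iterate with the smallest $\ell_1$-loss on it. The excess loss of $X_t$ over $\Xs$ has mean $\int_0^{e_t}\varphi$, and its summands are bounded by $|\inner{A_i}{\Delta_t}|$. With probability $1-\alpha$, it is therefore within $Ce_t\sqrt{L/m}\le e_t\varphi(\err)/4$ of its mean for all $t\le T$. Since $\varphi$ is nondecreasing, the excess loss is at most $\frac54\err\varphi(\err)$ if $e_t\le\err$, and larger than that if $e_t>3\err$. So the selected iterate has error at most $3\err$. Truncating it to any rank at least $r$ at most doubles the error.
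\end{remark}

\section{Concluding Remarks}
We showed that small initialization regularizes the over-parameterized $\ell_1$-loss at a nearly optimal sample size, with only logarithmic dependence on the condition number. Two questions remain.

\medskip\noindent{\bf Removing the dither:} The factor $r^{1/3}$ for plain SubGM comes only from (R3). A polylogarithmic bound on $\log(\alpha^2/\lambda_d(Y_t))$ would remove it. We have not proved such a bound.

\medskip\noindent{\bf Search ranks close to $r$:} Our proof of (R2) needs spare columns. For $r\le r'<2k$, one can add columns and truncate the output, but our result says nothing about SubGM run with exactly $r'$ columns.

\begin{thebibliography}{99}\small
\bibitem{Bh} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{CP} E. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inf. Theory}, 2011.
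\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, 2001.
\bibitem{DDJ} D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791.
\bibitem{DJL} M. D\'iaz, L. Jiang, and A. G. Labassi. Preconditioned subgradient method for composite optimization: overparameterization and fast convergence. arXiv:2509.11486.
\bibitem{Ding} L. Ding, L. Jiang, Y. Chen, Q. Qu, and Z. Zhu. Rank overspecified robust matrix recovery: subgradient method and exact recovery. arXiv:2109.11154.
\bibitem{Ed} A. Edelman. Eigenvalues and condition numbers of random matrices. \emph{SIAM J. Matrix Anal. Appl.}, 1988.
\bibitem{LMZ} Y. Li, T. Ma, and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. \emph{COLT}, 2018.
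\bibitem{LH} Z. Li and M. Huang. Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060.
\bibitem{MF} J. Ma and S. Fattahi. Global convergence of sub-gradient method for robust matrix recovery: small initialization, noisy measurements, and over-parameterization. \emph{JMLR} 24(96), 2023. arXiv:2202.08788.
\bibitem{MLF} J. Ma, G. Liang, and S. Fattahi. Understanding the implicit regularization of gradient descent in over-parameterized models. arXiv:2505.17304.
\bibitem{SS} D. St\"oger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. \emph{NeurIPS}, 2021.
\bibitem{SZ} D. St\"oger and Y. Zhu. Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276.
\bibitem{Temam} R. Temam. \emph{Infinite-Dimensional Dynamical Systems in Mechanics and Physics}. Springer, 1988.
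\bibitem{TRW} K. Tsuda, G. R\"atsch, and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{JMLR}, 2005.
\bibitem{Tu} S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. \emph{ICML}, 2016.
\bibitem{WR} F. Wu and P. Rebeschini. Implicit regularization in matrix sensing via mirror descent. arXiv:2105.13831.
\bibitem{XSCM} X. Xu, Y. Shen, Y. Chi, and C. Ma. The power of preconditioning in overparameterized low-rank matrix sensing. \emph{ICML}, 2023.
\end{thebibliography}

\appendix
\section{Proof of the Main Theorem}\label{app:main}
By Proposition~\ref{prop:reg}, it suffices to rule out a regular trajectory with $e_t>\err$ for all $t\le T$. Suppose that we have one.

\paragraph{Phase 1: Global Convergence.}
Let $t_*$ be the first time with $e_t\le e_*$, or $T$ if there is none. Put $\tilde\Phi_t=\Phi_t+L\sqrt k\,e_*$. For $t<t_*$, Proposition~\ref{prop:ent} gives $\tilde\Phi_t\le12L\sqrt k\,e_t$, and hence
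\[\tilde\Phi_{t+1}\le\Big(1-\frac{h_t}{120L\sqrt k}\Big)\tilde\Phi_t .\]
Since $e_0\le2\sqrt r$ and $\tilde\Phi_{t_*}\ge L\sqrt k\,e_*$, we get
\[\sum_{t<t_*}h_t\le120L\sqrt k\,\log(24\sqrt r/e_*)\le\Lambda L\sqrt k .\]
So at most $2\Lambda L\sqrt k/H$ cycles are completed before $t_*$. In particular $t_*<T$, and the interval $[t_*,T)$ contains at least $\Lambda^3L\sqrt k/(2H)$ long steps. Denote their times by $t_1<t_2<\cdots$.

\paragraph{Phase 2: Balancing.}
Let $t^\dagger$ be the first time after $t_*$ with $e_t>\Lambda e_*$, or $T$ if there is none. We consider only times in $[t_*,t^\dagger]$ until we have shown that $t^\dagger=T$. The short steps of a cycle have total length at least $H/2$. Proposition~\ref{prop:tan} therefore gives
\[\Psi^v_{t_1}\le\Psi^v_{t_*},\qquad\Psi^v_{t_{i+1}}\le\Big(\Psi^v_{t_i}-\frac H{4\Lambda}\Big)_+,\qquad\Psi^v_t\le\Psi^v_{t_*}+\frac H{4\Lambda}.\]
For $v=e_*$ we have $\Psi^v_{t_*}=0$. As $\mu_b\le1$, it follows that
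\begin{equation}\label{eq:zeta}
\zeta_t\le e_*+a_t+17H\le2e_*+a_t .
\end{equation}
For $v=0$ we have $\Psi^0_{t_*}\le2\kappa b_0e_*\le\Lambda^{-4}$. Hence $\Psi^0_{t_i}=0$ for $i\ge i_0:=1+\lceil4/(\Lambda^3H)\rceil$. At such a time $t=t_i<t^\dagger$, we have $\bar h_t\le H\err\le He_t$, so $\zeta_t\le a_t+16He_t$. Lemma~\ref{lem:dec}(c) gives $e_t\le8\sqrt{b_0}\,a_t$, and Lemma~\ref{lem:dec}(b) then gives
\begin{equation}\label{eq:bal}
\err<e_{t_i}\le\Lambda w_{t_i}\qquad(i\ge i_0).
\end{equation}

\paragraph{Phase 3: Local Convergence.}
Fix $i\ge i_0$ with $t_{i+1}\le t^\dagger$, and write $w,S_n,q_n$ for the values at time $t_i$. By \eqref{eq:bal}, $w\ge1/\pp$, so the terms $\omega$ can be absorbed below.

First let $S_n\ge\sqrt n\,w/2$. Then $q_n\ge S_n/\sqrt n\ge e_{t_i}/(2\Lambda)$. By Lemma~\ref{lem:dec}(a), $q_{t,n}\le2q_n$ for $t_i\le t\le t_{i+1}$. We sum Proposition~\ref{prop:res} over these steps and keep the negative term only for the long step:
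\[S_{t_{i+1},n}\le S_n-\frac{Hq_n}{4\Lambda^3}+\frac{CHq_n}{\Lambda^4}\le S_n-\frac{Hq_n}{8\Lambda^3}\le\Big(1-\frac H{8\Lambda^3\sqrt k}\Big)S_n .\]
For every other $n\le k$, Lemma~\ref{lem:dec}(a) gives $S_{t_{i+1},n}\le\frac34\sqrt n\,w$. Therefore
\begin{equation}\label{eq:contr}
w_{t_{i+1}}\le\Big(1-\frac H{8\Lambda^3\sqrt k}\Big)w_{t_i}.
\end{equation}

We now show that $t^\dagger=T$. The steps between $t_*$ and $t_{i_0}$ have total length at most $2Hi_0\le C\Lambda^{-3}$, and each cycle has total length at most $2H$. So $w_{t_*}\le e_*$, Lemma~\ref{lem:dec}(a) and \eqref{eq:contr} give $w_t\le3e_*$ on $[t_*,t^\dagger]$. Also, $e_{t^\dagger}\le\Lambda e_*+CH\le1/(4\kappa)$. Lemma~\ref{lem:dec}(b,c) and \eqref{eq:zeta} now give
\[e_{t^\dagger}\le C\sqrt{b_0(1+\log k)}\,e_*\le\Lambda e_* .\]
Hence $t^\dagger=T$.

Finally, \eqref{eq:bal} and \eqref{eq:contr} give $\err<\exp(-(i-i_0)H/(8\Lambda^3\sqrt k))$ for every long step $t_i<T$ with $i\ge i_0$. Since $\log(1/\bar\err)\le L/C_0$, the number of long steps in $[t_*,T)$ is at most
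\[i_0+\frac{8\Lambda^3L\sqrt k}{C_0H}<\frac{\Lambda^3L\sqrt k}{2H}.\]
This contradicts Phase 1. The bound on $T$ follows from \eqref{eq:derived} and $K\le C\Lambda^4\kappa L$.\hfill$\square$

\section{Proofs of Sign-RIP}\label{app:rip}
\subsection{Proof of Theorem~\ref{thm:rip}}
Since $n_0\ge2dmL$, Gaussian concentration gives $\max_i\norm{A_i}_F\le n_0$ with probability at least $1-\alpha^d$.

Let $\mathcal W$ be the set of symmetric matrices of rank at most $k$ and unit Frobenius norm. For symmetric $M$, we have $\knorm M=\sup_{W\in\mathcal W}\inner MW$. Rounding the entries of low-rank factors shows that $\cS$ and $\mathcal W$ contain nets of radius $\pp\alpha^{1/2}$ and size at most $\exp(CdkL)$. For net points $X'$ and $W'$, put $\Delta'=X'-\Xs$, $e'=\norm{\Delta'}_F$, and
\[\psi_i=\sign(\res_i(X'))\inner{A_i}{W'}+2|\inner{A_i}{W'}|\,\mathbf 1\{|\res_i(X')|\le2\gamma\}.\]
For $G\sim\mathcal N(0,1)$ and fixed $s$, we have $\E[G\sign(e'G-s)]=\sqrt{2/\pi}\exp(-s^2/(2e'^2))$. Moreover, $\mathbb P(|\res_i(X')|\le2\gamma)\le2\gamma/\err$. Projecting $W'$ onto $\Delta'$ in the first term and using Cauchy--Schwarz in the second, we get
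\[\frac1m\sum_i\E\psi_i=\varphi(e')\inner{\Delta'/e'}{W'}+\omega .\]
The $\psi_i$ are independent and satisfy $|\psi_i|\le3|\inner{A_i}{W'}|$, so they are sub-Gaussian with a universal constant. By a union bound, with probability at least $1-\alpha^d$, their average exceeds its mean by at most $C\sqrt{dkL/m}$ for all pairs of net points.

Now take $X\in\cS$, an admissible $g$, and $W\in\mathcal W$, with nearest net points $X'$ and $W'$. The residuals of $X$ and $X'$ differ by at most $\pp\alpha^{1/2}\le\gamma$. Thus $g_i=\sign(\res_i(X'))$ unless $|\res_i(X')|\le2\gamma$, which gives $\inner{Q(g)}W\le\frac1m\sum_i\psi_i+\omega$. Since $0\le\varphi\le1$ and $0\le x\varphi'(x)\le1$, the map $\Delta\mapsto\varphi(e)\Delta/e$ is $(C/\err)$-Lipschitz on $\{e\ge\err\}$. Therefore
\[\knorm{Q(g)-\varphi(e)\Delta/e}\le C\sqrt{dkL/m}+\omega\le\beta\sqrt k .\]
Finally, $m\varphi(\err)^2\ge m_0$ is equivalent to $\beta\sqrt k\le\delta\varphi(\err)/10$, and $\varphi(\err)\le\varphi(e)$.\hfill$\square$

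\subsection{Proof of Lemma~\ref{lem:step}}
The value $\hat\varphi(Q)$ is the Frobenius distance from $Q$ to $\{M:\norm M\le\beta\}$. Let $F=Q-\varphi_X\Delta/e$. From $\knorm F\le\beta\sqrt k$ we get $\sigma_k(F)\le\beta$, so $\hat\varphi(F)\le\beta\sqrt k$ and $\hat\varphi(Q)\le\varphi_X+\beta\sqrt k$.

Conversely, $r\le k/2$ implies $\sigma_{k+1}(\Delta)\le\alpha^{1/2}$. Hence
\[\hat\varphi(Q)\ge\knorm Q-\beta\sqrt k\ge(1-\omega)\varphi_X-2\beta\sqrt k.\]
It follows that $|\hat\varphi(Q)-\varphi_X|\le0.3\,\delta\varphi_X$, and so $\knorm{Q-\hat\varphi(Q)\Delta/e}\le0.4\,\delta\varphi_X\le\delta\hat\varphi(Q)$.\hfill$\square$

\section{Proofs of the Dynamics}\label{app:dyn}
\subsection{Preliminaries}
Besides the inequalities of Weyl and Ky Fan, we use the following standard facts.
\begin{itemize}
\item[-] (Horn; see~\cite{Bh}.) We have $\prod_{j\le n}\sigma_j(M_1M_2M_3)\le\prod_{j\le n}\sigma_j(M_1)\sigma_j(M_2)\sigma_j(M_3)$. The same holds with $\sum_{j\le n}$ in place of $\prod_{j\le n}$.
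\item[-] (Lidskii; see~\cite[Section III.4]{Bh}.) For $A,B\succ0$, the vector $(\log\lambda_j(AB)-\log\lambda_j(A))_j$ is majorized by $(\log\lambda_j(B))_j$.
\item[-] (\cite[Theorem II.13]{DS}.) For an $n\times n'$ standard Gaussian matrix with $n\le n'$, each of the events $\sigma_1>\sqrt{n'}+\sqrt n+x$ and $\sigma_n<\sqrt{n'}-\sqrt n-x$ has probability at most $\exp(-x^2/2)$.
\end{itemize}
Von Neumann's trace inequality gives $|\inner MW|\le\knorm M(\norm W_F+d\sigma_{k+1}(W))$. For $X\in\cS$, this implies
\begin{equation}\label{eq:dual}
|\inner M\Delta|\le2e\knorm M,\qquad|\inner MX|\le(\norm X_F+\omega)\knorm M .
\end{equation}
Under (R1), we have $\knorm\Gamma\le2$, so the eigenvalues of $N$ lie in $[1-2h,1+2h]$.

\subsection{Proof of Proposition~\ref{prop:reg}}
Let $J_t\in\R^{d\times d(T+1)}$ select the $t$-th block of $d$ coordinates, for $0\le t\le T$. Define $M_0=J_0$ and $M_{t+1}=N_tM_t+\iota J_{t+1}$, so that $Y_t=\alpha^2M_tM_t^\top$.

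We maintain a list of orthonormal vectors in $\R^{d(T+1)}$, initially empty, and write $\Pi$ for the projection onto their span. At time $t$, as long as $\norm{M_t(I-\Pi)}>\alpha^{-1/2}$ and the list has fewer than $k/2$ vectors, we append a top right singular vector of $M_t(I-\Pi)$. Let $\Pi_t$ be the resulting projection.

\begin{lemma}\label{lem:vol}
Suppose that (R1) holds at all times before $t\le T$, and that $\tr X_0\le5d$. Then $\norm{M_t(I-\Pi_t)}\le\alpha^{-1/2}$ and $\tr X_t\le5d$.
\end{lemma}
\begin{proof}
Let $n$ be the current length of the list and $\Sigma=M(I-\Pi)M^\top$, with the current $M$ and $\Pi$. Consider
\[\Omega=\sum_{j\le k/2-n}\log_+\big(\lambda_j(\Sigma)/T\big)=\max_{0\le i\le k/2-n}\ \sum_{j\le i}\log\big(\lambda_j(\Sigma)/T\big).\]
It is nonnegative and starts at $0$. Appending a vector deletes the top eigenvalue of $\Sigma$ and increases $n$ by one. This lowers $\Omega$ by at least $L-\log T\ge L/2$.

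An iteration replaces $\Sigma$ by $N\Sigma N+\iota I$, because the listed vectors are supported on earlier blocks. Adding $\iota I$ raises $\Omega$ by at most $k/(2T)$. The matrix $\Delta$ has at most $r$ negative eigenvalues, so for $i\le\min\{k,d\}$,
\[\sum_{j\le i}\log\lambda_j(N)\le h\sum_{j\le i}\lambda_j(-\Gamma)\le h(\sqrt r+\delta\sqrt k)\le2h\sqrt k/\Lambda^4 .\]
By Horn's inequality, passing from $\Sigma$ to $N\Sigma N$ raises $\Omega$ by at most $4h\sqrt k/\Lambda^4$. Summing over the iterations gives
\[nL/2\le8kL/\Lambda+k/2<kL/4 .\]
So the list never reaches $k/2$ vectors, which proves the first claim.

For the second claim, consider one iteration. If $\norm X_F<4\sqrt r$, then $\tr X\le4d$, and the next trace is at most $5d$. Otherwise, $\norm{\Xs}_F\le\sqrt r$ gives $\inner{\Delta/e}X\ge\frac35\norm X_F$. By \eqref{eq:dual},
\[\tr(NXN)-\tr X=-2h\inner\Gamma X+h^2\inner{\Gamma^2}X\le-h\norm X_F .\]
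This outweighs the perturbation $\pp\alpha$, so the trace decreases.
\end{proof}

\paragraph{Setting (P).}
Assume that $e_t>\err$ for all $t\le T$. Here $U_t=\alpha M_tJ_0^\top B$, so $n_0^{-2}Y_t\preceq X_t\preceq n_0^2Y_t$. This gives (R2). If (R1) holds before time $t$, then Lemma~\ref{lem:vol} gives $\lambda_{k/2+1}(Y_t)\le\alpha$ and $\tr X_t\le5d$. Hence $X_t\in\cS$, and Lemma~\ref{lem:step} gives (R1) at time $t$.

For (R3), use $h\le\delta$ to write $N^{-2}=I+2h(\Delta/e+E')$ with $\knorm{E'}\le C\delta$. The matrix $Y_{t+1}^{-1}$ has the same eigenvalues as $Y^{-1/2}N^{-2}Y^{-1/2}$. Since $\Delta\preceq X\preceq\pp Y$,
\[Y^{-1/2}N^{-2}Y^{-1/2}\preceq Y^{-1/2}(I+2hE')Y^{-1/2}+\pp I .\]
The functions $x_+$ and $\log_+x$ are 1-Lipschitz, and symmetric norms respect majorization. So the inequalities of Weyl and Lidskii give
\[\knorm{\log_+(\alpha^2Y_{t+1}^{-1})}\le\knorm{\log_+(\alpha^2Y_t^{-1})}+\knorm{\log(I+2hE')}+\omega .\]
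The initial value is $0$, and each increment is at most $Ch_t\delta$. The total is at most $C\delta\Lambda^3L\sqrt k=C\Lambda^3r^{1/3}\le\Theta$.

\paragraph{Setting (D).}
Here $Y_t\succeq\alpha^2I$, so (R3) is immediate. Stack $Z_0,\dots,Z_T$ into $\mathbf Z\in\R^{d(T+1)\times r'}$, so that the iterates are $\alpha M_t\mathbf Z$.

We define an auxiliary run with the same $\mathbf Z$ and $\xi_t$. It builds $M_t$ and $\Pi_t$ as above, but it computes its signs, and hence $N_t$, from
\[\hat U_t=\alpha M_t\Pi_t\mathbf Z .\]
From now on, $M_t$ and $\Pi_t$ refer to this run. We claim that the following three events hold together with probability at least $1-2\alpha^{1/8}-\exp(-r'/32)$:
\begin{itemize}
\item[(i)] $\norm{\mathbf Z}\le\pp$;
\item[(ii)] $\Pi_t\mathbf Z\mathbf Z^\top\Pi_t\succeq\Pi_t$ for all $t\le T$;
\item[(iii)] $|\res_i(\hat U_t\hat U_t^\top)+\xi_t|>\alpha^{2/5}$ for all $i$ and all $t\le T$.
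\end{itemize}
Event (i) fails with probability at most $\alpha$. Since $\xi_t$ is independent of $\hat U_t$, event (iii) fails with probability at most $m(T+1)\alpha^{2/5}/\gamma\le\alpha^{1/8}$.

For (ii), condition on the $\xi_t$. The auxiliary run sees $\mathbf Z$ only through the rows $\mathbf v^\top\mathbf Z$ for listed vectors $\mathbf v$. Each new vector is determined by the earlier rows and is orthogonal to the earlier vectors. By rotation invariance, the rows are independent standard Gaussian vectors. Pad them with independent rows to a $(k/2)\times r'$ standard Gaussian matrix. As $r'\ge2k$, its smallest singular value is at least $\sqrt{r'}/4\ge1$, except with probability $\exp(-r'/32)$. This proves the claim.

Assume (i)--(iii), and that the true run has $e_t>\err$ for all $t\le T$. Suppose that before time $t$ the two runs used the same signs and (R1) held. Then $U_t=\alpha M_t\mathbf Z$, and Lemma~\ref{lem:vol} gives
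\[\tr X_t\le5d,\qquad\norm{U_t-\hat U_t}\le\pp\alpha^{1/2}.\]
The residuals of the two runs differ by at most $\pp\alpha^{1/2}\le\alpha^{2/5}$. By (iii), their signs also agree at time $t$. Since $\hat U_t$ has rank at most $k/2$, we have $\lambda_{k/2+1}(X_t)\le\pp\alpha$, so $X_t\in\cS$. Lemma~\ref{lem:step} and (i) give (R1) at time $t$, which closes the induction.

Finally, $X_t\preceq\norm{\mathbf Z}^2Y_t$, and by (ii),
\[Y_t\preceq\alpha^2M_t\Pi_tM_t^\top+\alpha I\preceq\hat U_t\hat U_t^\top+\alpha I\preceq2X_t+\pp\alpha I .\]
This is (R2).\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:ent}}
For $0\preceq P\preceq I$, define $\inner AB_P=\tr(APB(I-P))$. This is a positive semidefinite symmetric bilinear form on symmetric matrices. Write $\norm\cdot_P$ for its seminorm.

\begin{lemma}\label{lem:scale}
Let $Y\succeq0$, $u>0$, $P=P_u(Y)$, and $N=I-h\Gamma$ with $\Gamma$ symmetric, $\knorm\Gamma\le2$ and $0\le h\le H$. Then
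\[\inner{\Xs}{P_u(NYN)-P}\le2h\inner{\Xs}\Gamma_P+Ch^2 .\]
\end{lemma}
\begin{proof}
We have $P_u(NYN)=N^{-1}\big(I+P(N^{-2}-I)\big)^{-1}PN^{-1}$. Expand this in powers of $h$. The linear coefficient is $P\Gamma(I-P)+(I-P)\Gamma P$, which gives the first term.

For $j\ge2$, the coefficient of $h^j$ is a signed sum of at most $C^j$ products $B_0\Gamma B_1\Gamma B_2$, with $\norm{B_0},\norm{B_2}\le1$ and $\norm{B_1}\le2^{j-2}$. Since $\Xs$ has rank at most $k$ and norm at most $1$,
\[|\tr(\Xs B_0\Gamma B_1\Gamma B_2)|\le\norm{(\Xs)^{1/2}B_0\Gamma}_F\,\norm{B_1}\,\norm{\Gamma B_2(\Xs)^{1/2}}_F\le2^j .\]
Summing over $j\ge2$ gives $Ch^2$.
\end{proof}

For $P=P_u(Y_t)$, condition (R2) gives $PXP\preceq\pp\,PYP\preceq\pp uI$. Thus $\norm{XP}\le\pp\sqrt u$, and
\begin{equation}\label{eq:XP}
\int_{u_0}^{\tau'}\norm{XP_u(Y)}\frac{du}u=\omega .
\end{equation}

\paragraph{Bounding $\Phi_t$.}
Both terms of $\Phi_t$ are nonnegative. We have $D(A\|B)\le D(A\|B)+D(B\|A)=\inner{A-B}{\log A-\log B}$. By \eqref{eq:dual}, the first term is therefore at most $2eL\sqrt k$.

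By \eqref{eq:XP}, the second term equals $-\inner\Delta G+\omega$, where
\[0\preceq G=\int_{u_0}^{\tau'}P_u(Y)\frac{du}u\preceq\log(I+Y^{-1})\preceq3L\,I+\log_+(\alpha^2Y^{-1}).\]
By (R3), $\knorm G\le4L\sqrt k$. Another use of \eqref{eq:dual} gives $\Phi_t\le11L\sqrt k\,e$.

\paragraph{One-step change.}
Since $\int_\tau^{1/\tau}P_u(X)\frac{du}u=\log(X+I/\tau)-\log(X+\tau I)$, we have
\[D(\Xs+\tau I\|X+\tau I)=\text{const}+\tr X+\int_\tau^{1/\tau}\inner{\Xs}{P_u(X)}\frac{du}u+\omega\]
whenever $X\succeq0$ and $\norm X\le\pp$. The map $P_u$ is $(1/u)$-Lipschitz in the operator norm, so replacing $X_{t+1}$ by $NXN$ costs $\omega$. We also have $\inner{\Gamma^2}X=\inner{\Gamma^2}{\Xs}+\inner{\Gamma^2}\Delta\le4+8e$. Next, the identity
\begin{equation}\label{eq:int}
\int_{u_1}^{u_2}\frac{ux}{(x+u)^2}\frac{du}u=\frac x{x+u_1}-\frac x{x+u_2}
\end{equation}
gives $\inner X\Gamma=\int_\tau^{1/\tau}\inner X\Gamma_{P_u(X)}\frac{du}u+\omega$. Finally, $P_u(Y_{t+1})\preceq P_u(NYN)$.

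We combine these facts with Lemma~\ref{lem:scale} and \eqref{eq:XP}. Writing
\[\mathcal I[\phi(P)]=\int_\tau^{1/\tau}\phi(P_u(X))\frac{du}u+\int_{u_0}^{\tau'}\phi(P_u(Y))\frac{du}u ,\]
we obtain
\begin{equation}\label{eq:one}
\Phi_{t+1}-\Phi_t\le-2h\,\mathcal I[\inner\Delta\Gamma_P]+Ch^2(L+\Theta+e)+\omega .
\end{equation}
Here $\inner\Delta\Gamma_P=\norm\Delta_P^2/e+\inner\Delta E_P$.

\paragraph{Bounding the deviation.}
By \eqref{eq:dual}, we always have $|\inner\Delta E_P|\le2\delta e$. For $P=P_u(Y)$ with $u\le\alpha^3$, we use a better bound. Condition (R3) and $\Theta\le\sqrt k$ give $\lambda_k(Y^{-1})\le3/\alpha^2$, so $\lambda_k(P)\le3\alpha$. Hence $\norm E_P^2\le\inner{E^2}P\le2\delta^2$, and Cauchy--Schwarz gives
\[|\inner\Delta E_P|\le\frac{\norm\Delta_P^2}{2e}+\delta^2e .\]
Under $du/u$, the range $[u_0,\alpha^3]$ has measure $\Theta$, and the other ranges have total measure at most $4L$. Therefore
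\begin{equation}\label{eq:dev}
\mathcal I[\inner\Delta\Gamma_P]\ge\frac{\mathcal I[\norm\Delta_P^2]}{2e}-(8\delta L+\delta^2\Theta)e\ge\frac{\mathcal I[\norm\Delta_P^2]}{2e}-\frac{9e}{\Lambda^4}.
\end{equation}

\paragraph{Bounding the main term.}
Work in an eigenbasis of $X$ or of $Y$, with eigenvalues $\lambda_i$, and put $x_{ij}=(\lambda_i+\lambda_j)/2$. Then
\[\norm\Delta_{P_u}^2=\sum_{i,j}\Delta_{ij}^2\frac{ux_{ij}}{(\lambda_i+u)(\lambda_j+u)}\ge\sum_{i,j}\Delta_{ij}^2\frac{ux_{ij}}{(x_{ij}+u)^2}.\]
The integral \eqref{eq:int} is at least $1/4$ when $u_1\le x\le u_2/3$. Let $\Pi_X$ be the spectral projection of $X$ for $[0,2\tau)$, and let $\Pi_Y$ be that of $Y$ for $[0,\tau'/3]$. By (R3), $Y\succeq u_0I$. Hence
\[\mathcal I[\norm\Delta_P^2]\ge\tfrac14\big(e^2-\norm{\Pi_X\Delta\Pi_X}_F^2\big)+\tfrac14\norm{\Pi_Y\Delta\Pi_Y}_F^2 .\]
By (R2), $\norm{(I-\Pi_Y)\Pi_X}^2\le3\norm{\Pi_XY\Pi_X}/\tau'\le\pp\alpha^{1/8}$. So $\norm{\Pi_X\Delta\Pi_X}_F\le\norm{\Pi_Y\Delta\Pi_Y}_F+\omega$, and $\mathcal I[\norm\Delta_P^2]\ge e^2/5$.

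If $e\ge e_*$, then \eqref{eq:par} gives $h(L+\Theta+e)\le3e/\Lambda$. Inserting these bounds into \eqref{eq:one} and \eqref{eq:dev} yields
\[\Phi_{t+1}-\Phi_t\le-he/5+Che/\Lambda\le-he/10 .\]
This completes the proof.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:dec}}
Part (a) follows from (R1) and $(1-2h)^2\lambda_j(X)\le\lambda_j(NXN)\le(1+2h)^2\lambda_j(X)$.

In part (b), $w\le a$ is Cauchy--Schwarz, and $a\le e$ is the Eckart--Young theorem. The last bound follows from $\lambda_{r+j}(X)\le w/\sqrt j$ for $j\le k$ and from $X\in\cS$.

For part (c), write $X=\bar X+R$, where $\bar X$ is the part of the eigendecomposition with the top $r$ eigenvalues. Since $\lambda_r(X)\ge1/(2\kappa)$, we have $\bar X\preceq2\kappa X^2$. As $XV_\perp=\Delta V_\perp$, this gives $\tr(V_\perp^\top\bar XV_\perp)\le2\kappa e^2\le e/2$. Thus
\[e\le\norm z_F+\norm{V_\perp^\top XV_\perp}_F\le\sqrt{b_0}\,\zeta+e/2+a .\]
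The bound on $e_{t+1}$ follows from $\norm{\Gamma X}_F\le\norm{\Gamma\Xs}_F+2e\le3$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:tan}}
Let $W=X_{t+1}-NXN$. Since $\cP(\Gamma\Xs+\Xs\Gamma)=\cL\cP\Gamma$, we have
\[z_{t+1}=z-h\cL(z/e+F),\qquad F=\cP E+\cL^{-1}\cP\big(\Gamma\Delta+\Delta\Gamma-h\Gamma X\Gamma-W/h\big).\]
For symmetric $M$, we have $\norm{\cP M}_F\le\sqrt2\norm{MV}_F\le\sqrt2\knorm M$. Therefore $\norm F_F\le C\delta+C\kappa(e+h)\le C\Lambda^{-4}$.

Put $\vartheta_t=v+a_t+16\bar h_t$ and $x_{t,b}=(\norm{z_{t,b}}_F-\vartheta_t)/\mu_b$, so that $\Psi_t^v=\sum_b(x_{t,b})_+$. A short step decreases $\bar h$ by $(1-\rho)h$, and a long step increases it. With Lemma~\ref{lem:dec}(a,b), this gives $\vartheta_t-\vartheta_{t+1}\le Ch/(\Lambda^4\kappa)$. Recall that $1/(2\kappa)\le\mu_b\le1$. If $e\ge2h$, then $I-(h/e)\cL$ has norm at most $1-\mu_bh/e$ on block $b$. We conclude that
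\begin{align}
x_{t+1,b}&\le x_{t,b}+3h&&\text{in all cases},\label{eq:B1}\\
x_{t+1,b}&\le x_{t,b}-h\big(\norm{z_{t,b}}_F/e-C\Lambda^{-4}\big)&&\text{if }e\ge2h.\label{eq:B2}
\end{align}
For a long step, \eqref{eq:B1} and $3b_0\le\Lambda$ prove the claim.

Now consider a short step, so that $\vartheta\ge16h$. Call block $b$ \emph{active} if $\norm{z_{t,b}}_F\ge\vartheta/2$. An inactive block has $x_{t,b}\le-8h$. By \eqref{eq:B1}, it contributes to neither $\Psi_t^v$ nor $\Psi_{t+1}^v$. If no block is active, we are done. Otherwise $e\ge\zeta\ge\vartheta/2\ge8h$, so \eqref{eq:B2} applies. Also $a\le\vartheta\le2\zeta$, so Lemma~\ref{lem:dec}(c) gives $e\le6\sqrt{b_0}\,\zeta$. There are two cases.
\begin{itemize}
\item[-] Suppose that $\zeta\ge2\vartheta$. The block attaining $\zeta$ has $x_{t,b}\ge16h$, so its contribution drops by at least $h(1/(6\sqrt{b_0})-C\Lambda^{-4})$. Every other contribution rises by at most $Ch\Lambda^{-4}$. The net decrease is at least $h/\Lambda$.
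\item[-] Suppose that $\zeta<2\vartheta$. Every active block has $\norm{z_{t,b}}_F\ge\zeta/4\ge e/(24\sqrt{b_0})$, so $x_{t+1,b}\le x_{t,b}-h/\Lambda$. The claim follows from $\sum_b(x_{t,b}-h/\Lambda)_+\le(\Psi_t^v-h/\Lambda)_+$.\hfill$\square$
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:res}}
Write $X=\bar X+R$ as in the proof of Lemma~\ref{lem:dec}, and let $\Pi_R$ project onto the last $d-r$ eigenvectors of $X$. Since $N\bar XN$ has rank at most $r$,
\[\lambda_{r+j}(X_{t+1})\le\lambda_j(NRN)+\omega=\lambda_j(R^{1/2}N^2R^{1/2})+\omega .\]
Expanding $N^2$ gives
\[R^{1/2}N^2R^{1/2}=R-\frac{2h}eR^2+hR^{1/2}FR^{1/2},\qquad F=\frac2e\Pi_R\Xs\Pi_R-2E+h\Gamma^2 .\]
We have $\Xs\preceq\kappa(\Xs)^2$ and $\Xs\Pi_R=R-\Delta\Pi_R$. Hence $\tr(\Pi_R\Xs\Pi_R)\le\kappa(a+e)^2\le4e/\Lambda^4$, and so $\knorm F\le C\Lambda^{-4}$.

The map $x\mapsto x-2hx^2/e$ is increasing on $[0,e]$, which contains the spectrum of $R$. So the top $n$ eigenvalues of $R-2hR^2/e$ sum to $S_{t,n}-2hq_{t,n}^2/e$. By Horn's inequality and Cauchy--Schwarz,
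\[\sum_{j\le n}\sigma_j(R^{1/2}FR^{1/2})\le\sum_{j\le n}\lambda_j(R)\sigma_j(F)\le q_{t,n}\knorm F .\]
Ky Fan's inequality for the sum of the top $n$ eigenvalues completes the proof.\hfill$\square$

\end{document}
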